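# Statistical Decidability in Post-Nonlinear Causal Models: A Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

Nonlinear structural equations are now a standard basis for causal discovery. In a *post-nonlinear* model, each variable is obtained by applying a function, its *mechanism*, to its parents, adding independent noise, and distorting the sum monotonically [Zhang and Hyvärinen, 2009]. These models include linear non-Gaussian models (LiNGAMs) [Shimizu et al., 2006] and additive noise models [Hoyer et al., 2009], and their graphs are typically identifiable. Identifiability, however, does not bound the chance that a finite sample leads to a false causal claim.

Genin and Mayo-Wilson [2020] supplied such a bound for LiNGAMs with densities and bounded coefficients. They proved that orientation is *statistically decidable*: a method that may abstain can converge to the right direction while keeping its chance of error below any given $\alpha$ at all sample sizes. They asked which other classes of models permit this.

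Our main result answers that question for post-nonlinear models on $d$ variables without hidden confounders. The answer depends on the *crossing number* of the mechanisms, which extends to several arguments the number of times a curve crosses a level. Let $k_n$ be any sequence of positive integers, and ask for a method that

- at each sample size $n$, reports a false edge with chance at most $\alpha$ in **every** post-nonlinear model with crossing number at most $k_n$; and
- converges to the true graph in every smooth model of finite crossing number whose noise densities are positive and bounded and, for variables with parents, are not Gaussian, log-gamma or generalized logistic.

We prove that such methods exist for all $\alpha>0$ **if and only if $k_n^{\,d-1}=o(n^2)$**. None of the three noise families can be removed from the list.

The error guarantee requires no smoothness, moments, faithfulness, bound on effect sizes, or lower bound on the noise. For instance, it holds under the purely qualitative assumption that each mechanism is monotone in each parent, with unknown signs. It also holds simultaneously for all polynomial mechanisms of degree up to any prescribed $o(n^{2/(d-1)})$. With no bound on the degree, orientation is undecidable.

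The linear proof extracts a convergent sequence of coefficient matrices, and nothing comparable is available for unknown mechanisms, distortions and noise laws. Our method estimates none of these objects. It looks for a cycle of three inequalities among conditional probabilities that no post-nonlinear equation can produce. Such a cycle violates the double cancellation axiom of conjoint measurement [Debreu, 1960, Luce and Tukey, 1964].

Other work on decidability of orientation concerns linear models [Genin, 2021, Genin and Mayo-Wilson, 2024]. For nonlinear models, Wang et al. [2023] give asymptotic confidence sets for causal orders under additive errors, and Prakash et al. [2026] study bivariate inference through residual independence tests. Boeken et al. [2026] obtain error control for conditional independence under equicontinuity. We know of no earlier method with the error guarantee above.

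## 1 Background: Post-Nonlinear Causal Models

A *post-nonlinear model* $M$ on $d\ge2$ variables is a system
$$X_j=g_j\big(f_j(X)+e_j\big),\qquad j=1,\dots,d,$$
in which

1. each mechanism $f_j:\mathbb R^d\to\mathbb R$ is Borel, and the graph $G(M)$, which has the edge $i\to j$ whenever $f_j$ depends on its $i$th argument, is acyclic;
2. each $g_j:\mathbb R\to\mathbb R$ is nondecreasing and left-continuous;
3. the noise terms $e_1,\dots,e_d$ are mutually independent.

Write $P_M$ for the distribution of $X$. A *causal order* of $M$ is a total order in which parents precede their children.

A *box* is a product of bounded intervals $(a,b]$. The *$m$-grid* of a box in $\mathbb R^p$ is its partition into $m^p$ congruent boxes, called *cells*. A set *cuts* a cell if the cell meets both the set and its complement. A function $f:\mathbb R^p\to\mathbb R$ has **crossing number at most $k$** if every set $\{f\le t\}$ cuts at most $km^{p-1}$ cells of the $m$-grid, for every box and every $m$.

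The same bound then holds for $\{f<t\}$, which is an increasing union of such sets. Adding or removing dummy arguments does not affect the bound. Let $\mathrm{PNL}_d^k$ be the class of models all of whose mechanisms have crossing number at most $k$.

**Lemma 1.1.** *The crossing number is at most*

1. *$r+1$, for a continuous function of one variable with $r$ turning points;*
2. *$p$, for a function on $\mathbb R^p$ that is nondecreasing in some arguments and nonincreasing in the rest;*
3. *$C_pD$, for a polynomial of degree $D\ge1$ on $\mathbb R^p$, where $C_p$ depends only on $p$;*
4. *a constant depending only on the architecture, for a feedforward network with ReLU or sigmoid activations.*

*Proof.* Let $A=\{f\le t\}$. In (1), the indicator of $A$ switches at most once on each monotone piece.

In (2), reflect axes so that $A$ is a lower set. The cells fall into at most $pm^{p-1}$ diagonal chains, and $A$ cuts at most one cell of each chain.

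For (3) and (4) we count faces, as in the theory of Vitushkin variations [Yomdin and Comte, 2004]. Suppose that $A$ and its complement have at most $N_r$ connected components in total in each axis-parallel $r$-flat. The closure of a cut cell has a face of least dimension $r\ge1$ on which the indicator is not constant. If $r=1$, the indicator switches along that edge. If $r\ge2$, it is constant on the relative boundary of the face, so the relative interior contains a whole component. Each flat therefore contains at most $N_r$ such faces, and $O_p\big(\sum_{r=1}^pN_rm^{p-r}\big)$ cells are cut.

For polynomials $N_r=O_p(D^r)$ [Milnor, 1964]. This proves (3) for $m\ge D$, and the bound is trivial for $m<D$. Networks of fixed architecture form a definable family in the o-minimal real exponential field, so the $N_r$ are uniformly bounded [Wilkie, 1996, van den Dries, 1998]. □

The following conditions will be needed for convergence, but never for error control.

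A distribution on $\mathbb R^d$ is **regular** if it has a positive continuous density $p$ and each marginal density $p_S(x_S)=\int p(x)\,dx_{S^c}$ is finite and continuous. By Scheffé's lemma, its conditional distribution functions $P(X_j\le y\mid X_S=w)$ are jointly continuous in $(y,w)$. For each $w$ they are increasing homeomorphisms from $\mathbb R$ onto $(0,1)$.

A model is **smooth** if each $f_j$ is $C^\infty$, each $g_j$ is a $C^\infty$ diffeomorphism of $\mathbb R$, and each $e_j$ has a positive, bounded $C^\infty$ density $\rho_j$. Smooth models have regular distributions. Indeed, put $h_j=g_j^{-1}$, and let $X^{x_S}$ solve the equations with $X_S$ held at $x_S$. Then
$$p_S(x_S)=E\prod_{j\in S}\rho_j\big(h_j(x_j)-f_j(X^{x_S})\big)h_j'(x_j),$$
which is continuous by bounded convergence.

A noise law is **exceptional** if it is an affine image of a law with density proportional to
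$$e^{-u^2},\qquad \exp(au-e^u),\qquad\text{or}\qquad e^{au}(1+e^u)^{-c}\qquad(0<a<c).$$
These are the Gaussian, log-gamma and generalized logistic families. A model is **non-exceptional** if it is smooth and no variable with a parent has exceptional noise. Let $\mathrm{NE}_d^k$ be the class of non-exceptional models in $\mathrm{PNL}_d^k$.

## 2 Identifiability

For error control, we need every wrong graph to be excluded by finitely many strict inequalities. This section provides them.

An *ordered graph* $(G,\prec)$ is a DAG together with a total order in which parents precede children. Each variable $j$ other than the first determines a *triple* $(j,S,T)$, where $S$ is its set of predecessors and $T\subseteq S$ its set of parents.

Let $F(y\mid w)$ be a conditional distribution function of $X_j$ given $X_S=w$. For thresholds $y_1,y_2,y_3$ and points $w_1,w_2,w_3\in\mathbb R^S$, write $F_{ab}=F(y_a\mid w_b)$. They form a **witness** against the triple if either
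$$F_{11}<F_{12}\quad\text{and $w_1,w_2$ agree on }T,\tag{I}$$
or
$$F_{12}<F_{21},\qquad F_{23}<F_{32},\qquad F_{31}<F_{13}.\tag{II}$$
A witness of type (II) is called a **cycle**.

**Lemma 2.1.** *Let $\prec$ be a causal order of any post-nonlinear model $M$, and let $(j,S,T)$ be a triple of $(G(M),\prec)$. Then $F(y\mid w)$ has a version that is a nonincreasing function of $f_j(w)$ for each $y$ and admits no witness.*

*Proof.* Let $\Phi$ be the distribution function of $e_j$, and let $h(y)=\sup\{z:g_j(z)\le y\}\in[-\infty,\infty]$. Since $e_j$ is independent of $X_S$, we may take
$$F(y\mid w)=\Phi\big(h(y)-f_j(w)\big).$$
This depends on $w$ only through $w_T$, which excludes (I).

In (II), each $y_a$ occurs once on the left and once on the right, so each $h(y_a)$ is finite. The inequalities then hold between the arguments of $\Phi$. Adding them gives
$$\sum_ah(y_a)-\sum_bf_j(w_b)<\sum_ah(y_a)-\sum_bf_j(w_b),$$
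which is absurd. □

Say that $(G,\prec)$ **fits** a regular distribution if the continuous conditional distribution functions admit no witness against any of its triples. Say that the distribution has **no independent thresholds** if, whenever an event $\{X_j\le y\}$ is independent of $X_S$, so is $X_j$ itself.

**Theorem 2.1.** *If $M$ is non-exceptional and $(G,\prec)$ fits $P_M$, then $G$ contains every edge of $G(M)$.*

**Theorem 2.2.** *Let $P$ be regular with no independent thresholds. If $(G,\prec)$ fits $P$, then $P=P_{M'}$ for a post-nonlinear model $M'$ whose graph is contained in $G$.*

The three noise families appear in the bivariate classification of Zhang and Hyvärinen [2009], and reducing to two variables by conditioning follows Peters et al. [2014]. Theorem 2.1 differs in that it does not assume the competing graph comes from a model at all. It assumes only the absence of witnesses.

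The proofs rest on two lemmas. The first is in the spirit of Levine's [1970] study of curves that can be made parallel. It uses two classical facts:

- A Dedekind-complete, densely ordered, nontrivial group is order-isomorphic to $(\mathbb R,+)$. This follows from Hölder's theorem [Krantz et al., 1971].
- A continuous action of $(\mathbb R,+)$ on an open interval by $C^\infty$ diffeomorphisms is jointly $C^\infty$ [Montgomery and Zippin, 1955, Chapter V].

**Lemma 2.2.** *Let $F_w=F(\cdot\mid w)$, $w\in\mathbb R^p$, be increasing homeomorphisms from $\mathbb R$ onto $(0,1)$ that are jointly continuous in $(y,w)$ and admit no cycle. Let $Z$ be the closed set of $y$ at which $F_w(y)$ does not depend on $w$. On each component $I$ of $\mathbb R\setminus Z$,*
$$F_w(y)=\Phi\big(h(y)-f(w)\big),$$
*where $h:I\to\mathbb R$ is an increasing homeomorphism, $f$ is continuous, and $\Phi$ is continuous and strictly increasing. If every $F_w$ is $C^\infty$ with positive derivative, so are $h$ and $\Phi$.*

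*Proof of Lemma 2.2.* Suppose that $F_{12}=F_{21}$ and $F_{23}=F_{32}$. If $F_{31}<F_{13}$, raising $y_2$ and $y_3$ by suitable small amounts produces a cycle. If $F_{31}>F_{13}$, lowering them produces (II) with all three inequalities reversed, which is a cycle after exchanging the labels 1 and 2. Hence $F_{31}=F_{13}$.

Put $\sigma_w=F_0^{-1}\circ F_w$, and take $(w_1,w_2,w_3)=(0,w,w')$. The two hypotheses say that $y_2=\sigma_w(y_1)$ and $y_3=\sigma_w^{-1}\sigma_{w'}(y_2)$. The conclusion says that $y_3=\sigma_{w'}(y_1)$. Thus the maps $\sigma_w$ commute. They are increasing and fix $Z$ pointwise, so they generate an abelian group $\Sigma$ of homeomorphisms of $I$.

For $y\in I$, the set $K=\{\sigma_w(y):w\in\mathbb R^p\}$ is a nondegenerate interval. Choose $w$ with $\sigma_w(y)$ in its interior. Then $\sigma_w^{-1}(K)$ is a neighborhood of $y$ contained in its orbit. All orbits are therefore open, so $I$ is a single orbit. Since $\Sigma$ is abelian, it also acts freely.

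Fix $y_0\in I$. The bijection $\sigma\mapsto\sigma(y_0)$ makes $\Sigma$ an ordered group with the order type of $I$, so there is an order isomorphism $\iota:\Sigma\to(\mathbb R,+)$. Define $h(\sigma(y_0))=\iota(\sigma)$, $f(w)=-h(\sigma_w(y_0))$ and $\Phi=F_0\circ h^{-1}$. Then $h(\sigma_w(y))=h(y)-f(w)$, as required.

In the smooth case, $(t,y)\mapsto h^{-1}(h(y)+t)$ is a continuous action by $C^\infty$ diffeomorphisms. Hence $h^{-1}$ is $C^\infty$. If its derivative vanished at one point, the group law would make it vanish everywhere, which is impossible. □

**Lemma 2.3.** *Let $\rho$ be a positive $C^\infty$ density on $\mathbb R$ that is not exceptional. Put $\lambda=(\log\rho)''$ and, where $\lambda\ne0$, put $\kappa=(\log|\lambda|)''/\lambda$. There is an open interval $O$ on which neither $\lambda$ nor $\kappa'$ vanishes.*

*Proof of Lemma 2.3.* Suppose not. As $\rho$ is integrable, $\{\lambda\ne0\}$ is nonempty. On any component of this set $\kappa$ is constant, so $r=|\lambda|^{-1/2}$ satisfies $rr''-(r')^2=\text{const}$. Differentiating gives $(r''/r)'=0$, and so $r''=cr$ for a constant $c$.

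Solutions of this equation are bounded on bounded intervals, whereas $r$ would tend to infinity at a finite endpoint of the component. The component is thus $\mathbb R$, and integrability forces $\lambda<0$. The positive solutions on $\mathbb R$ are the constants and the functions $Ae^{su}+Be^{-su}$ with $s>0$ and $A,B\ge0$ not both zero.

Integrate $\lambda=-r^{-2}$ twice. The result is a Gaussian density if $r$ is constant, a log-gamma density if $AB=0$, and a generalized logistic density otherwise. This is a contradiction. □

*Proof of Theorem 2.1.* Let $V$ be a set of variables closed under taking parents in $G(M)$, and let $i\in V$ have a child in $V$. We claim that the conditional distribution function of $X_i$ given $X_{V\setminus\{i\}}$ admits a cycle. Suppose it does not.

Let $j$ be the last child of $i$ in $V$ under some causal order of $M$. Fix the coordinates other than $x_i,x_j$ so that $\varphi(s):=f_j(x)|_{x_i=s}$ is not constant. Write $t=g_j^{-1}(x_j)$ and $\rho=\rho_j$.

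Among the factors of $p_V$ that involve $x_i$, only the factor for $j$ involves $x_j$. Hence the conditional density of $X_i$ at $s$ is proportional to
$$\pi(s,t)=a(s)\,\rho\big(t-\varphi(s)\big).$$
Here $a$ is positive and smooth. It is also integrable, being the product of a density in $s$ and bounded factors. With $u=t-\varphi(s)$, and $\lambda,\kappa,O$ as in Lemma 2.3,
$$\omega:=\partial_s\partial_t\log\pi=-\lambda(u)\varphi'(s).\tag{1}$$

Apply Lemma 2.2 to this family of conditional distributions, indexed by $t$. The set $Z$ cannot contain an interval on which $\varphi'\ne0$. On such an interval the conditional density would not depend on $t$, so $\omega$ would vanish, contradicting (1) for $u\in O$. Some component $I$ of $\mathbb R\setminus Z$ therefore meets $\{\varphi'\ne0\}$. On $I\times\mathbb R$,
$$\log\pi(s,t)=c(t)+B(v)+\log h'(s),\qquad v=h(s)-f(t),\quad B=\log\Phi'.\tag{2}$$

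The function $f$ is smooth. To see this, note that $\Phi'$ is integrable, so $B''(v_0)\neq0$ for some $v_0$. Given $t_0$, choose $s$ with $h(s)-f(t_0)=v_0$. Differentiating (2) in $s$ shows that $B'(h(s)-f(t))$ is smooth in $t$, and $B'$ has a smooth local inverse at $v_0$. We may therefore differentiate (2) in $t$ as well:
$$\omega=-B''(v)h'(s)f'(t).\tag{3}$$

Let $I'$ be a component of $I\cap\{\varphi'\ne0\}$. On the open set where $s\in I'$ and $u\in O$, we have $\omega\ne0$. Computing $\omega^{-1}\partial_s\partial_t\log|\omega|$ there from (1) and from (3) gives
$$\kappa(u)=\tilde\kappa(v),\qquad\text{where }\tilde\kappa=(\log|B''|)''/B''.$$
Differentiate this identity in $s$ and in $t$. Since $\kappa'(u)\ne0$, we obtain
$$h'(s)/\varphi'(s)=f'(t).$$

The left side is therefore locally constant in $s$, and so equals a constant $\theta\ne0$ on $I'$. Because $h'>0$ on $I$, the derivative $\varphi'=h'/\theta$ cannot vanish at an endpoint of $I'$ lying in $I$. Thus $I'=I$, and $\varphi=h/\theta+\text{const}$ maps $I$ onto $\mathbb R$. Every $t$ now belongs to $\varphi(s)+O$ for some $s\in I$, so $f'\equiv\theta$.

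It follows that $v$ is an affine function of $u$. By (2), $\log(a(s)/h'(s))-c(t)$ is a smooth function of $t-\varphi(s)$ alone. Its mixed derivative vanishes, so this function is affine. Hence $a=h'e^{c_1h+c_2}$ on $I$, and
$$\int_Ia(s)\,ds=\int_{\mathbb R}e^{c_1z+c_2}\,dz=\infty.$$
This contradiction proves the claim.

Now let $(G,\prec)$ fit $P_M$. By the claim, the last variable under $\prec$ has no child in $G(M)$. Removing it leaves a set closed under parents. By induction, $\prec$ is a causal order of $M$.

For each triple $(j,S,T)$, the function $F(y\mid w)$ is then strictly decreasing in $f_j(w)$. If a parent of $j$ in $G(M)$ were missing from $T$, varying that coordinate alone would give a witness of type (I). □

*Proof of Theorem 2.2.* If $j$ is the first variable, or is independent of its predecessors, use the equation $X_j=e_j$. Otherwise, apply Lemma 2.2 to the triple $(j,S,T)$. There are no independent thresholds, so $Z$ is empty and $\Phi$ is a distribution function. The absence of type (I) witnesses makes $f$ depend only on $w_T$.

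Use the equation $X_j=h^{-1}(f(X_T)+e_j)$ with $e_j\sim\Phi$. With independent noise terms, these equations reproduce each successive conditional distribution of $P$. □

**Example 1:** Every exceptional law is the noise in some reversible model. For the Gaussian this is familiar. For the others, let $X_1=\log U$ and $X_2=\log V$, where $(U,V)$ has density on $(0,\infty)^2$ proportional to
$$u^{b-1}v^{a-1}e^{-u-v-uv}\qquad\text{or}\qquad u^{b-1}v^{a-1}(1+u+v)^{-c},\qquad 0<b<c-a.$$
In the first case, $X_2=-\log(1+e^{X_1})+e$ with independent log-gamma noise. In the second, $X_2=\log(1+e^{X_1})+e$ with independent generalized logistic noise. By the symmetric form of the densities, equations of the same kind hold with $X_1$ and $X_2$ exchanged. Affine changes of the noise are absorbed by rescaling $X_2$. All these models are smooth and have monotone mechanisms. □

## 3 Decidability and Complexity: Between Linear and Arbitrary Mechanisms

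We use the success criteria of Genin and Mayo-Wilson [2020]. A *question* is a finite family of disjoint classes of models, called answers. A method maps each i.i.d. sample measurably to an answer, or abstains. It is *consistent* if, in every model belonging to an answer, its chance of giving that answer tends to one.

A consistent method is an *$\alpha$-decision procedure* if, in every such model and at every sample size, it gives a false answer with chance at most $\alpha$. It is *$\alpha$-progressive* if its chance of giving the true answer never falls by $\alpha$ or more from one sample size to a larger one. A question is *decidable*, or *progressively solvable*, if methods of the respective kind exist for every $\alpha>0$.

We will use the following criterion [Genin, 2018, Theorem 3.6.3; Genin and Mayo-Wilson, 2020, Theorem 3.2].

**Theorem 3.1 (Genin).** *Let $\mathcal A_1,\dots,\mathcal A_r$ partition a family of absolutely continuous distributions. If $\mathcal A_s$ is disjoint from the weak closure of $\mathcal A_t$ whenever $s>t$, then the question which $\mathcal A_s$ contains the true distribution is progressively solvable.*

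We next show that sufficiently complex mechanisms defeat error control even when the truth is linear. Let $P_*$ be the distribution of the LiNGAM
$$X_2=X_1+e_2,\qquad X_i=e_i\quad(i\ne2),$$
with all noise densities proportional to $e^{-u^4}$. This model belongs to $\mathrm{NE}_d^1$.

For Borel $f$ and $\sigma>0$, let $Q_{f,\sigma}$ be the distribution of the following rival. The variables $X_2,\dots,X_d$ are parentless and have their $P_*$-marginals, and
$$X_1=f(X_2,\dots,X_d)+\sigma e_1.$$
No rival has the edge $1\to2$.

**Theorem 3.2.** *Let $A$ be an event determined by $n$ observations. Let $\ell\ge1$ be an integer, and let $\beta$ be the chance that $n$ independent uniform draws from $\ell^{d-1}$ objects are distinct.*

1. *If $Q_{f,\sigma}^n(A)\le\alpha$ for all $\sigma$ and all $f$ with crossing number at most $d\ell$, then $P_*^n(A)\le\alpha+1-\beta$.*
2. *If $Q_{f,\sigma}^n(A)\le\alpha$ for all $\sigma$ and all polynomials $f$ that depend on $x_2$, then $P_*^n(A)\le\alpha$.*

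Hiding randomness inside a function is a device familiar from hardness results for conditional independence [Shah and Peters, 2020]. A related $n^2$ threshold occurs in distribution-free regression [Lee and Barber, 2021].

*Proof of Theorem 3.2.* Put $p=d-1$ and $W=(X_2,\dots,X_d)$. The coordinates of $W$ are independent under $P_*$. Divide each axis into $\ell$ equally probable intervals, giving $\ell^p$ equally probable blocks.

Let $q(v\mid x_2)$ be the conditional $v$-quantile of $X_1$ given $X_2=x_2$. It is nondecreasing in $x_2$, since log-concave noise gives a monotone likelihood ratio. Assign an independent uniform variable $V_R$ to each block $R$, and set
$$f(w)=q(V_R\mid x_2)\qquad(w\in R).$$

This $f$ has crossing number at most $d\ell$. In any $m$-grid, at most $p(\ell-1)m^{p-1}$ cells straddle a block boundary. Group the remaining cells into $m^{p-1}$ columns parallel to the $x_2$-axis. Each column meets at most $\ell$ blocks, and a set $\{f\le t\}$ cuts at most one cell of the column within each block.

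Let $N$ be the event that the $n$ observed values of $W$ lie in distinct blocks. Its probability is $\beta$. On $N$, different observations use independent variables $V_R$. Averaging over $f$ therefore gives
$$P_\sigma^n(A\cap N)=E\,Q_{f,\sigma}^n(A\cap N)\le\alpha,$$
where $P_\sigma$ is $P_*$ with an independent copy of $\sigma e_1$ added to the first coordinate. As $\sigma\to0$, $P_\sigma\to P_*$ in total variation. This proves (1).

Every Borel $f$ is a limit in probability of polynomials that depend on $x_2$. Since the noise has a density, the corresponding distributions converge in total variation. The hypothesis of (2) thus extends to all Borel $f$. Apply (1) and let $\ell\to\infty$. □

## 4 Main Result

An *edge-reporting method* maps each sample measurably to a set of directed edges. Call an edge **identified** at $P$ if it belongs to the graph of every post-nonlinear model with distribution $P$.

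**Theorem 4.1.** *Fix $d\ge2$ and positive integers $k_1,k_2,\dots$. Then $k_n^{\,d-1}=o(n^2)$ if and only if, for every $\alpha>0$, there is an edge-reporting method with both of the following properties.*

1. *For every $n$ and every $M\in\mathrm{PNL}_d^{k_n}$, the chance that $n$ observations lead it to report any edge outside $G(M)$ is at most $\alpha$.*
2. *For every non-exceptional $M$ of finite crossing number, its chance of reporting exactly $G(M)$ tends to one.*

*When the growth condition holds, the method can be chosen to have a third property as well.*

3. *Let $M$ have finite crossing number, and let $P_M$ be regular with no independent thresholds. Then, with probability tending to one, it reports all edges identified at $P_M$ and none outside $G(M)$.*

Property (3) needs no differentiability and allows exceptional noise. The underlying topological fact is the following.

**Theorem 4.2.** *Let $M$ be non-exceptional, with $i\to j$ in $G(M)$. For every $k$, there is a weak neighborhood of $P_M$ such that every model in $\mathrm{PNL}_d^k$ with distribution in that neighborhood has the edge $i\to j$.*

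These theorems have three consequences for the criteria of Section 3.

**Corollary 4.1.** *For each $k$, the question whether $i\to j$ or $j\to i$ is decidable in $\mathrm{NE}_d^k$. In particular, it is decidable for non-exceptional models whose mechanisms are monotone in each parent.*

**Corollary 4.2.** *For each $k$, the question which DAG is true is progressively solvable in $\mathrm{NE}_d^k$.*

**Corollary 4.3.** *Orientation is not decidable for non-exceptional additive noise models with polynomial mechanisms of unrestricted degree.*

*Proof of Corollary 4.1.* Apply Theorem 4.1 with $k_n=k$. Give an orientation when exactly one of the two edges is reported, and abstain otherwise. The monotone case follows from Lemma 1.1. □

*Proof of Corollary 4.2.* By Theorem 4.2, the distribution determines the graph within $\mathrm{NE}_d^k$. List the DAGs in order of nondecreasing number of edges. A later DAG has an edge that an earlier one lacks, so Theorem 4.2 verifies the hypothesis of Theorem 3.1. □

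*Proof of Corollary 4.3.* The polynomial rivals in Theorem 3.2(2) are non-exceptional and have the edge $2\to1$. Hence an $\alpha$-decision procedure answers $1\to2$ with chance at most $\alpha$ under $P_*$, at every sample size. For $\alpha<1$ this contradicts consistency. □

We turn to the proofs of the two theorems. A witness concerns conditional probabilities at single points, which cannot be estimated uniformly. We replace it by a statement about most cells of a grid.

A **certificate** against a triple $(j,S,T)$ consists of a type, (I) or (II), and the following rational data:

- thresholds $y_1,y_2,y_3$ and boxes $U_1,U_2,U_3\subset\mathbb R^S$, where for type (I) the boxes $U_1,U_2$ have the same sides in the coordinates $T$;
- numbers $q_1,q_2,q_3\in(0,1]$;
- numbers $c_{ab}\in[0,1]$, for $1\le a,b\le3$, and a margin $\eta\in(0,1]$, such that every array $(F_{ab})$ with all $|F_{ab}-c_{ab}|\le\eta$ satisfies the inequalities of that type.

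There are countably many certificates. Put $y_0=\infty$, $c_{0b}=1$, $\gamma=\eta^2/40$ and $p=|S|$. Given a distribution $P$ and a cell $C$ of the $m$-grid of $U_b$, define
$$r_{ab}(C)=\frac{m^p}{q_b}\,P(X_S\in C,\ X_j\le y_a).$$
The **discrepancy** of the certificate at resolution $m$ is
$$D=\sum_{a=0}^3\sum_{b=1}^3D_{ab},\qquad D_{ab}=m^{-p}\sum_C\big(r_{ab}(C)-c_{ab}\big)^2.$$

**Lemma 4.1.** *Let $M\in\mathrm{PNL}_d^k$ have causal order $\prec$, and let $m\ge25k$. Under $P_M$, every certificate against a triple of $(G(M),\prec)$ has $D>\gamma$.*

*Proof.* Suppose that $D\le\gamma$, and take $F$ from Lemma 2.1. Call a cell $C$ of $U_b$ *typical* if $|r_{ab}(C)-c_{ab}|\le\eta/3$ for $a=0,\dots,3$. By Markov's inequality, at most a fraction $9/40$ of the cells of $U_b$ are not typical. A typical cell has positive probability, and
$$\big|P(X_j\le y_a\mid X_S\in C)-c_{ab}\big|=\left|\frac{r_{ab}(C)}{r_{0b}(C)}-c_{ab}\right|\le\frac{2\eta/3}{2/3}=\eta.\tag{4}$$

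For fixed $b$, consider the six sets
$$\{w:F(y_a\mid w)\ge c_{ab}-\eta\},\qquad\{w:F(y_a\mid w)\le c_{ab}+\eta\},\qquad a=1,2,3.$$
Each is empty, or is a strict or weak sublevel set of $f_j$, or is the complement of such a set. Together they cut at most a fraction $6k/m\le6/25$ of the cells.

Call a cell *good* if it is typical and is cut by none of the six sets. Since $9/40+6/25<1/2$, more than half the cells of each $U_b$ are good. By (4), a good cell meets each of the six sets, and so is contained in each. Thus $|F(y_a\mid w)-c_{ab}|\le\eta$ at every point $w$ of a good cell.

For type (II), choose each $w_b$ in a good cell of $U_b$. For type (I), some grid position is good in both $U_1$ and $U_2$. The two cells have the same sides in the coordinates $T$, so we can choose $w_1,w_2$ in them agreeing on $T$. Either way we obtain a witness, contradicting Lemma 2.1. □

**Lemma 4.2.** *If a regular distribution admits a witness against a triple, then some certificate against that triple has $D\le\gamma/4$ at every resolution.*

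*Proof.* By continuity we may take the thresholds to be rational. Choose a rational $\eta\le1$ so that the inequalities survive changes of at most $2\eta$ in the $F_{ab}$.

Choose small rational boxes $U_b$ around the points $w_b$. For type (I), give $U_1$ and $U_2$ the same sides in $T$. Choose $q_b$ with $P(X_S\in U_b)/q_b$ close to one, and $c_{ab}$ close to $F_{ab}$.

The number $r_{ab}(C)$ is the average over $C$ of
$$\operatorname{vol}(U_b)\,p_S(w)F(y_a\mid w)/q_b.$$
As $p_S$ is positive and continuous and $F$ is continuous, our choices can be made so that this function is within $\eta/50$ of $c_{ab}$ throughout $U_b$. Then $D\le12(\eta/50)^2<\gamma/4$ for every $m$. □

The discrepancy can be estimated even when almost all cells are empty. As in uniformity testing [Goldreich and Ron, 2000], the estimate counts pairs of observations that fall in the same cell. For fixed $a,b$, put $L=m^p$ and
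$$\psi_C(x)=\frac L{q_b}\mathbf 1\{x_S\in C,\ x_j\le y_a\}-c_{ab},\qquad H(x,x')=\frac1L\sum_C\psi_C(x)\psi_C(x').$$
Let $\widehat D_{ab}$ be the average of $H$ over all pairs of distinct observations, and let $\widehat D=\sum_{a,b}\widehat D_{ab}$. The certificate **passes** if $\widehat D\le\gamma/2$.

**Lemma 4.3.** *Suppose that $n\ge2$ and $\tau:=m^{(d-1)/2}/n\le1$. Put $K=5\cdot10^5/(\gamma\min_bq_b)^2$. Under any distribution:*

- *if $D>\gamma$, the certificate passes with chance at most $K\tau$;*
- *if $D\le\gamma/4$, it fails with chance at most $K\tau$.*

*Proof.* Fix $a,b$ and write $q=q_b$, $c=c_{ab}$, $\Delta=D_{ab}$, $r_C=r_{ab}(C)$ and $\delta_C=r_C-c$. Since $E\psi_C=\delta_C$, the U-statistic $\widehat D_{ab}$ has mean $\Delta$. Its variance is at most $4\zeta_1/n+4\zeta_2/n^2$, where $\zeta_1=\operatorname{Var}E[H(X,X')\mid X]$ and $\zeta_2=\operatorname{Var}H(X,X')$.

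The events $E_C=\{x_S\in C,\ x_j\le y_a\}$ are disjoint and have probabilities $qr_C/L$. Also $r_C\le1+\sqrt{L\Delta}$. Hence
$$\zeta_1\le\frac1{qL}\sum_C\delta_C^2r_C\le\frac{\Delta(1+\sqrt{L\Delta})}q\le\frac{\sqrt L\,(1+\Delta)^2}q.$$

Next, $H-c^2$ is the sum of $Lq^{-2}\sum_C\mathbf 1_{E_C}(x)\mathbf 1_{E_C}(x')$ and a term of absolute value at most $2/q$. Since $\sum_Cr_C^2\le2L(1+\Delta)$,
$$\zeta_2\le\frac2{q^2}\sum_Cr_C^2+\frac8{q^2}\le\frac{12L(1+\Delta)}{q^2}.$$

As $\sqrt L/n\le\tau\le1$, we get $\operatorname{Var}\widehat D_{ab}\le52\tau(1+\Delta)^2/q^2$. Add the twelve standard deviations and apply Chebyshev's inequality. Outside an event of probability at most $K\tau$,
$$|\widehat D-D|<\gamma(1+D)/8.$$
This inequality gives $\widehat D>\gamma/2$ when $D>\gamma$, and $\widehat D<\gamma/2$ when $D\le\gamma/4$. □

*Proof of Theorem 4.1.* Suppose first that $k_n^{\,d-1}=o(n^2)$, and let $0<\alpha<1$. Enlarging $k_n$ to $\max(k_n,\lceil\log n\rceil)$, we may assume that $k_n\to\infty$. Use resolution $m_n=25k_n$, so that $\tau_n=m_n^{(d-1)/2}/n\to0$.

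Enumerate all certificates against all triples, and let $K_1,K_2,\dots$ be their constants from Lemma 4.3. Let $J_n\ge0$ be the largest integer with
$$\tau_n(K_1+\dots+K_{J_n})\le\min(\alpha,\sqrt{\tau_n}).$$
Then $J_n\to\infty$. Moreover, $J_n\ge1$ implies $\tau_n<1$ and $n\ge2$, so Lemma 4.3 applies.

The method tests the first $J_n$ certificates. It discards an ordered graph if a certificate against one of its triples passes. It reports the edges common to all remaining ordered graphs, and reports nothing if none remain.

Let $M\in\mathrm{PNL}_d^{k_n}$ have causal order $\prec$. By Lemmas 4.1 and 4.3, the chance that $(G(M),\prec)$ is discarded is at most $\min(\alpha,\sqrt{\tau_n})$. If it remains, every reported edge belongs to $G(M)$. This proves (1).

Now let $M$ have finite crossing number and a regular distribution. Eventually $M\in\mathrm{PNL}_d^{k_n}$, so $(G(M),\prec)$ remains with probability tending to one.

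For each ordered graph that does not fit $P_M$, Lemma 4.2 supplies a fixed certificate with $D\le\gamma/4$ at all resolutions. That certificate is eventually tested, and it passes with probability tending to one. There are only finitely many ordered graphs. So, with probability tending to one, the report is contained in $G(M)$ and includes every edge common to the ordered graphs that fit. Theorem 2.1 now gives (2), and Theorem 2.2 gives (3).

Conversely, suppose that $k_n^{\,d-1}\ge cn^2$ for some $c>0$ and infinitely many $n$. Put $\ell=\lfloor k_n/d\rfloor$ and $c'=c(2d)^{1-d}$. For all large such $n$ we have $\ell^{d-1}\ge c'n^2\ge2n$, and therefore
$$\beta=\prod_{r<n}\Big(1-\frac r{\ell^{d-1}}\Big)\ge\exp(-n^2/\ell^{d-1})\ge e^{-1/c'}.$$

Take $\alpha=e^{-1/c'}/2$. By Theorem 3.2(1), a method satisfying (1) reports $1\to2$ under $P_*$ with chance at most $1-\alpha$ at these sample sizes. It therefore violates (2). □

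*Proof of Theorem 4.2.* By Theorem 2.1, no ordered graph lacking $i\to j$ fits $P_M$. For each such ordered graph, choose a certificate by Lemma 4.2, and fix $m=25k$.

These finitely many discrepancies are continuous functions of the probabilities of finitely many rectangles, whose boundaries are $P_M$-null. All therefore remain below their respective bounds $\gamma$ on some weak neighborhood of $P_M$. By Lemma 4.1, no model in $\mathrm{PNL}_d^k$ lacking the edge has its distribution in that neighborhood. □

The constants in the general construction are large. In a simple case, the same idea gives an elementary test.

**Example 2:** Suppose we wish to refute $Y=g(f(W)+e)$, where $W$ is a single variable and $f$ is nondecreasing. Fix thresholds $y_a$, points $w_b$ and a width $\delta>0$, and put
$$F^-_{ab}=P(Y\le y_a\mid w_b-\delta<W\le w_b),\qquad F^+_{ab}=P(Y\le y_a\mid w_b<W\le w_b+\delta).$$
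Under the hypothesis, $F^+_{ab}\le F_{ab}\le F^-_{ab}$. By Lemma 2.1, we cannot have all of
$$F^-_{12}<F^+_{21},\qquad F^-_{23}<F^+_{32},\qquad F^-_{31}<F^+_{13}.$$

Reject when six exact one-sided binomial confidence bounds, each with error $\alpha/6$, establish these three inequalities. The test has level $\alpha$ at every sample size, whatever $g$ and the noise may be. By continuity, any cycle in a regular distribution yields these inequalities for small $\delta$. For nonincreasing $f$, exchange the superscripts. □

## 5 Conclusions and Future Research

Finite-sample control of causal errors extends well beyond linear models. In post-nonlinear models without hidden confounders, it requires only a bound on the crossing number. Such control is compatible with learning all non-exceptional models of finite crossing number exactly when the bound is $o(n^{2/(d-1)})$. Monotonicity of the mechanisms provides a bound with no numerical assumptions.

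Several questions remain. First, our convergence results assume positive densities, so they do not cover the uniform noise that the linear theorem permits. Which post-nonlinear models with restricted support admit a witness against every wrong graph? Second, the rivals that establish the exact threshold have discontinuous mechanisms. Does the threshold stay the same if all rivals are required to be polynomials of bounded degree? Third, our method enumerates certificates and ordered graphs, and we make no claim that it is practical. Can an informative cycle be located efficiently from part of the data and then tested on the rest? Finally, hidden confounders make orientation undecidable even in linear models [Genin, 2021], and it is open which restrictions on them would restore our error guarantee.
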